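\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathsf{U}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\AD}{\mathrm{ADQBF}}
\newcommand{\TRUE}{\mathrm{TRUE}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\EXP}{\mathbf{EXPTIME}}
\newcommand{\NEXP}{\mathbf{NEXPTIME}}
\newcommand{\coNEXP}{\mathbf{coNEXPTIME}}
\newcommand{\AEXP}{\mathbf{AEXPTIME}(\mathrm{poly})}
\newcommand{\Lev}{\mathcal{C}}

\title{On Constraint Fragments of Alternating Dependency\\
Quantified Boolean Formulae}
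\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the complexity of alternating dependency quantified Boolean
formulae ($\AD$) depends on the relations allowed in the matrix. Hannula,
Kontinen, L\"uck and Virtema proved that the unrestricted problem is
$\AEXP$-complete. First we extend their theorem to a trichotomy: for
conjunctions over any fixed finite set of Boolean relations, truth is in $\PT$,
$\EXP$-complete or $\AEXP$-complete. We also settle every fixed number of
quantifier blocks. Once a universal block of Skolem functions precedes an
existential one, Horn matrices give an $\EXP$-complete problem, and one
additional binary clause restores the full complexity. Second we prove a
$\PT$/$\coNP$/$\coNEXP$ trichotomy for the dual formulae with one block, in
which Skolem functions are universal and propositions are existential. Here the
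Horn case is $\coNEXP$-complete. This settles the three cases left open in the
classification of the Horn and Krom fragments of second-order Boolean logic.
\end{abstract}

\section{Introduction}

The truth problem for quantified Boolean formulae (QBF) is
$\mathbf{PSPACE}$-complete \cite{SM73}. Prescribing the arguments of each Skolem
function gives \emph{dependency quantified} formulae (DQBF) and raises the
complexity to $\NEXP$ \cite{PRA01}. Hannula, Kontinen, L\"uck and Virtema
\cite{HKLV16} allowed Skolem functions to be quantified universally as well.
They showed that the resulting problem, $\AD$, is complete for $\AEXP$, and for
levels of the exponential hierarchy when the number of blocks is bounded.

For QBF it is known exactly which relations in the matrix cause hardness. Krom,
affine, Horn and dual Horn relations are tractable, and every other finite set
of relations is $\mathbf{PSPACE}$-hard \cite{Sch78,CKS01}; see
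\cite{Hem04,BBC10} for bounded alternation. Horn matrices remain tractable for
DQBF \cite{BK06}, and Cheng et al.\ \cite{CFJ25} study CNF and DNF matrices with
few Skolem functions. The work closest to this paper is \cite{HKLV21}, which
classifies the Horn and Krom fragments of second-order Boolean logic except for
three cases. Its lower bounds for functions with fixed arguments use nested
terms or existential propositions as arguments, and $\AD$ has neither. The open
case singled out there is that of Horn sentences
$\forall\bar f\,\exists\bar p\;\theta$ in which each function has one fixed tuple
of propositions as its arguments. It was placed only between $\mathbf{NL}$ and
$\coNEXP$.

After the definitions in Section~\ref{sec:def}, we classify $\AD$ over every
finite set of Boolean relations and for every number of blocks in
Section~\ref{sec:main} (Theorem~\ref{thm:main}). The dichotomy known from QBF
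becomes a trichotomy, since a single universal Skolem function makes Horn
matrices $\EXP$-hard. We also show that, from two blocks on, the lower bounds of
\cite{HKLV16} hold with just one non-Horn clause (Theorem~\ref{thm:one}). In
Section~\ref{sec:dual} we prove that all these lower bounds hold for negations
of Horn formulae (Theorem~\ref{thm:dualhorn}). This closes the three open cases
of \cite{HKLV21} and leads to a second trichotomy, for dual formulae with one
block (Theorem~\ref{thm:dual}).

We use alternating machines as in \cite{CKS81}. The classes $\Sigma^E_k$ and
$\Pi^E_k$ are given by time $2^{n^{O(1)}}$ and $k$ alternating phases, the first
of which is existential or universal, respectively. Polynomially many phases
give $\AEXP$. All reductions are polynomial-time many-one reductions.

\section{Dependency quantifiers and constraint languages}\label{sec:def}

We write the quantifier for propositions last, which is where it is evaluated.

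\begin{definition}
An \emph{$\AD$} is an expression
$\Phi=Q_1q_1\cdots Q_mq_m\,\forall\bar p\;\theta$ with $Q_i\in\{\exists,\U\}$,
together with a \emph{dependency set} $C(q_i)\subseteq\bar p$ for each $i$. The
\emph{matrix} $\theta$ is a propositional formula in the \emph{propositions}
$\bar p$ and the \emph{Skolem variables} $q_1,\dots,q_m$.

Two players choose functions $f_{q_i}\colon\{0,1\}^{C(q_i)}\to\{0,1\}$ in the
order $i=1,\dots,m$, each seeing all earlier choices. Eve chooses if
$Q_i=\exists$ and Adam chooses if $Q_i=\U$. An assignment $s$ to all variables is
\emph{consistent} if $s(q_i)=f_{q_i}(s|_{C(q_i)})$ for all $i$. Eve wins if every
consistent assignment satisfies $\theta$, and $\Phi$ is \emph{true} if she has a
winning strategy.

A \emph{dual formula} $Q_1q_1\cdots Q_mq_m\,\exists\bar p\;\theta$ is interpreted
by the same game, except that Eve wins if \emph{some} consistent assignment
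satisfies $\theta$.
\end{definition}

Let $\AD_k$ consist of the $\AD$ with $k$ alternating, possibly empty, blocks of
Skolem variables, the last of which is existential. A final $\U$-block can be
moved into $\bar p$ without changing the matrix
\cite[proof of Theorem~3.12]{HKLV16}, so we always assume that the last block is
existential. Put $\Lev_k=\Sigma^E_k$ for odd $k$ and $\Lev_k=\Pi^E_k$ for even
$k$. We write $\TRUE(\mathsf L)$ for the truth problem of a class $\mathsf L$.

\begin{proposition}[{\cite[Theorem~3.11]{HKLV16}}]\label{prop:source}
$\TRUE(\AD)$ is $\AEXP$-complete, and $\TRUE(\AD_k)$ is $\Lev_k$-complete for
every $k\ge1$.
\end{proposition}

Let $\AD^*$ be the class of dual formulae whose last block is a (possibly empty)
$\U$-block, and let $\AD^*_k$ be its subclass with $k$ blocks. Swapping all
quantifiers and negating the matrix turns an $\AD$ into a dual formula with the
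opposite truth value. Hence $\TRUE(\AD^*)$ is $\AEXP$-complete and
$\TRUE(\AD_k^*)$ is $\mathrm{co}\Lev_k$-complete.

A CNF is \emph{Krom} if each clause has at most two literals, and \emph{Horn} if
each clause has at most one positive literal, called its head. It is
\emph{IHSB$-$} if each clause has the form $z$ or $z\to z'$ or has only negative
literals. Reversing all signs gives \emph{dual Horn} and \emph{IHSB$+$}
formulae. An \emph{affine} formula is a system of linear equations over $\F$.

\begin{definition}
A \emph{constraint language} is a finite set $\Gamma$ of Boolean relations. A
\emph{$\Gamma$-formula} is a conjunction of atoms $R(z_1,\dots,z_r)$, where
$R\in\Gamma$ and the $z_i$ are variables, not necessarily distinct. We write
$\mathsf L(\Gamma)$ for the restriction of a class $\mathsf L$ to such matrices.

The language $\Gamma$ is Krom if each of its relations is the set of models of a
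Krom formula, and likewise for the other shapes. We call $\Gamma$
\begin{itemize}
\item \emph{elementary} if it is Krom, IHSB$-$ or IHSB$+$;
\item \emph{properly affine} if it is affine and not elementary;
\item \emph{properly Horn} if it is Horn or dual Horn, and not elementary;
\item \emph{non-Schaefer} if it is none of Krom, affine, Horn and dual Horn.
\end{itemize}
\end{definition}

Say that $\Gamma$ \emph{defines} $R$ if $R(\bar z)\equiv\exists\bar y\,\theta$
for a $\Gamma$-formula $\theta$. The following facts are standard consequences of
Post's lattice and the Galois connection between relations and polymorphisms.

\begin{proposition}[\cite{Post41,Gei68,CKZ08}]\label{prop:post}
Every constraint language $\Gamma$ is of exactly one of these four kinds.
\begin{enumerate}[(i)]
\item If $\Gamma$ is properly affine, it defines $x\oplus y\oplus z\oplus w=0$.
\item If $\Gamma$ is Horn and not elementary, it defines $x\wedge y\to z$.
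\item If $\Gamma$ is non-Schaefer, it defines every relation that contains both
constant tuples, is closed under complementing all coordinates, and has no two
coordinates that agree in all its tuples.
\end{enumerate}
\end{proposition}

In the three cases the polymorphisms of $\Gamma$ are, respectively, affine
functions, conjunctions or constants, and functions of at most one variable. The
Galois connection gives definitions that may contain equality atoms. No two
coordinates of the defined relations always agree, so these atoms can be removed
by identifying variables.

We shall use three simple operations on formulae.

\emph{Complementation.} Replacing the matrix $\theta(\bar z)$ by
$\theta(\neg\bar z)$, with all variables negated, preserves truth: replace each
function $f$ by $\bar x\mapsto\neg f(\neg\bar x)$. Thus the dual Horn and IHSB$+$
cases follow from the Horn and IHSB$-$ cases.

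\emph{Auxiliary variables.} If $\theta\equiv\exists\bar y\,\theta'$, we may
replace $\theta$ by $\theta'$. In an $\AD$ we add $\bar y$ to the last block, with
dependency set $\bar p$. In a dual formula we add $\bar y$ to $\bar p$ and to no
dependency set.

\emph{Parameters.} We may add a variable $a$ to the matrix so that the new
formula is true iff both its instances $a=0$ and $a=1$ are true. In an $\AD$ we
make $a$ a proposition and put it into every dependency set. The game then
consists of two independent games, and Eve has to win both. In $\AD_1^*$ we make
$a$ a $\U$-variable with empty dependency set.

The next lemma simulates constants by parameters, as is customary for quantified
constraints (cf.\ \cite{CKS01,Hem04,BBC10}).

\begin{lemma}\label{lem:transfer}
Let $\mathsf L$ be $\AD$, $\AD_k$ or $\AD_1^*$. The following problems reduce to
$\TRUE(\mathsf L(\Gamma))$:
\begin{enumerate}[(i)]
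\item $\TRUE(\mathsf L)$ for homogeneous affine matrices, if $\Gamma$ is properly
affine;
\item $\TRUE(\mathsf L)$ for Horn matrices, if $\Gamma$ is properly Horn;
\item $\TRUE(\mathsf L)$, if $\Gamma$ is non-Schaefer.
\end{enumerate}
\end{lemma}
\begin{proof}
Since auxiliary variables are available, it suffices to reach a matrix over
finitely many fixed relations that $\Gamma$ defines.

(i) Add a parameter $a$ to every equation of odd length. For $a=0$ this is the
original matrix, and for $a=1$ it is its complementation. With auxiliary and
repeated variables, an equation of even length splits into equations of length
four.

(ii) By complementation assume that $\Gamma$ is Horn. Add a parameter $a$ as a
premise to every clause, and a parameter $b$ as the head of every headless
clause. For $(a,b)=(1,0)$ this is the original matrix, and for the other values
it is a consequence of that matrix. So truth is preserved. With auxiliary and
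repeated variables, each new clause splits into clauses $x\wedge y\to z$.

(iii) Use auxiliary variables to bring the matrix into 3-CNF. With parameters
$a,b$, replace each clause $\rho(x,y,z)$ by
\[
a=b\ \vee\ \rho(x\oplus a,\,y\oplus a,\,z\oplus a).
\]
The new matrix is trivial for $a=b$, the original for $(a,b)=(0,1)$, and its
complementation for $(a,b)=(1,0)$. The eight relations that can arise satisfy
the conditions of Proposition~\ref{prop:post}(iii).
\end{proof}

\section{Alternating dependency quantified constraint formulae}\label{sec:main}

\subsection{Tractable languages}

Call propositions and $\U$-variables \emph{adversarial}. An existential variable
$e$ \emph{sees} an adversarial variable $u$ if either $u\in C(e)$, or $u$ is a
$\U$-variable that precedes $e$ and $C(u)\subseteq C(e)$. Eve can let $e$ be any
Boolean function of the variables that it sees. We show that for elementary and
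affine languages she needs no other strategies.

Two literals are \emph{$\theta$-equivalent} if they agree in all models of
$\theta$.

\begin{lemma}\label{lem:subst}
Let $\theta$ be Krom, IHSB$-$ or IHSB$+$. Let $A$ be a set of variables such that
every assignment to $A$ extends to a model of $\theta$. Then $\theta$ can be
turned into a tautology by substituting, for each variable $z\notin A$, either a
constant or a literal over $A$ that is $\theta$-equivalent to $z$.
\end{lemma}
\begin{proof}
Let $\theta$ be Krom. Let $Z$ consist of the variables outside $A$ that are
$\theta$-equivalent to a literal over $A$, and let $W$ consist of the other
variables outside $A$. By \cite{APT79}, a Krom QBF is false only if its
implication graph has a strong component containing a literal and its negation,
a path between two distinct universal literals, or a strong component containing
a universal literal and an earlier existential one. For
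$\exists W\,\forall A\,\exists Z\;\theta$ the hypothesis excludes the first two
possibilities, and the definition of $W$ excludes the third. So this QBF is true.
Substitute witnessing constants for $W$ and the equivalent literals for $Z$.

Let $\theta$ be IHSB$-$; the remaining case is symmetric. Regard the clauses
$z\to z'$ as edges. Call $z$ \emph{reached} if a path, possibly empty, leads to
$z$ from a member of $A$ or from a positive unit clause. For distinct
$u,u'\in A$, the formula $\theta$ entails neither $u$ nor $u'\to u$. Hence, if a
reached variable $z$ has a path to some $u\in A$, then the path reaching $z$
starts at $u$. In that case $u$ is unique and $\theta$-equivalent to $z$, and we
substitute $u$ for $z$. Substitute $1$ for the other reached variables and $0$
for the unreached ones.

Positive unit clauses receive $1$. Consider a clause $z\to z'$ with $z$ reached.
Either $z'$ receives $1$, or both variables have a path to the same $u\in A$ and
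receive $u$. Finally, $\theta$ has a model in which all of $A$ is true, and all
reached variables are true in it. So every negative clause contains an unreached
variable.
\end{proof}

\begin{lemma}\label{lem:easy}
If $\Gamma$ is elementary or affine, then $\TRUE(\AD(\Gamma))\in\PT$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be elementary, and write the matrix $\theta$ as a CNF of the
corresponding shape. We claim that the formula is true iff
\begin{enumerate}[(a)]
\item every assignment to the adversarial variables extends to a model of
$\theta$, and
\item whenever an existential variable $e$ is $\theta$-equivalent to $u$ or
$\neg u$ with $u$ adversarial, $e$ sees $u$.
\end{enumerate}
Condition (a) is necessary because Adam can choose constant functions. Suppose
that (b) fails for $e$ and $u$. If $u$ is a proposition, flipping it does not
change $e$, so some consistent assignment violates the equivalence. If $u$ is a
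$\U$-variable and there is a $p\in C(u)\setminus C(e)$, Adam chooses $f_u=p$, with
the same effect. Otherwise $u$ comes after $e$, and Adam chooses a constant $f_u$
that violates the equivalence at $\bar p=\bar0$. Conversely, if (a) and (b) hold,
the substitution of Lemma~\ref{lem:subst} is a legal winning strategy for Eve.
Both conditions can be tested by evaluating polynomially many Krom, Horn or dual
Horn QBFs, which takes polynomial time \cite{APT79,KKF95}.

Now let $\Gamma$ be affine. Write $\theta$ as $\sum_z\mathbf a_z z=\mathbf b$,
with column vectors over $\F$. We claim that the formula is true iff
\begin{equation}\label{eq:span}
\mathbf b\in\mathrm{span}\{\mathbf a_e: e\text{ existential}\},\qquad
\mathbf a_u\in\mathrm{span}\{\mathbf a_e: e\text{ sees }u\}
\ \text{ for all adversarial }u.
\end{equation}
These conditions can be tested by Gaussian elimination. If
$\mathbf b=\sum_e\beta_e\mathbf a_e$ and
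$\mathbf a_u=\sum_e\gamma_{u,e}\mathbf a_e$ witness them, Eve wins by playing
$e=\beta_e+\sum_u\gamma_{u,e}u$.

Conversely, fix a winning strategy for Eve, and consider the play in which Adam
always chooses the zero function. Evaluating at $\bar p=\bar0$ gives the
condition on $\mathbf b$. Adding the evaluation at the assignment in which $p$ is
the only true proposition gives the condition on $\mathbf a_p$. For a
$\U$-variable $u$, consider a second play, in which Adam chooses
$f_u=\prod_{p\in C(u)}p$ and otherwise zero functions. Let $d_e$ be the sum of
Eve's functions for $e$ in the two plays. The plays agree before $u$, so
\[
\mathbf a_u\prod_{p\in C(u)}p=\sum_{e\text{ after }u}\mathbf a_e\,d_e
\]
for all values of $\bar p$. Sum this identity over the assignments to $\bar p$
that vanish outside $C(u)$. The left side sums to $\mathbf a_u$. If
$C(u)\not\subseteq C(e)$, the values of $d_e$ cancel in pairs. This proves
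\eqref{eq:span}.
\end{proof}

\subsection{Complexity of Horn formulae}

With a Horn matrix, Eve may have to use a function that she does not see.

\begin{example}
Let $C(g)=\{p\}$ and $C(e)=\emptyset$. The formula
$\U g\,\exists e\,\forall p\;(p\wedge g\to e)\wedge(p\wedge e\to g)$ is true,
since Eve can play $e=f_g(1)$. However, $e$ sees no variable, and no fixed value
of $e$ wins.
\end{example}

Reading single values of one function in this way is enough to negate many
propositions. Let $s_1,\dots,s_r$ be propositions and let $g$ be a $\U$-variable
with $C(g)=\{s_1,\dots,s_r\}$. Let $n_1,\dots,n_r$ be later existential variables
with $C(n_j)=\{s_j\}$. Define
\[
\mathrm{Neg}:=\bigwedge_{j=1}^r\Bigl(g\wedge\bigwedge_{i\ne j}s_i\to n_j\Bigr).
\]
This Horn formula has two immediate properties.
\begin{itemize}
\item[(N1)] If $f_g(\bar1)=0$, then the choice $n_j=\neg s_j$ satisfies
$\mathrm{Neg}$ under all consistent assignments.
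\item[(N2)] If $f_g=\neg(s_1\wedge\dots\wedge s_r)$ and all consistent
assignments satisfy $\mathrm{Neg}$, then $f_{n_j}(0)=1$ for every $j$.
\end{itemize}
In both applications below, Adam loses if he chooses $f_g(\bar1)=1$.

\begin{theorem}\label{thm:horn}
$\TRUE(\AD)$ restricted to Horn matrices is $\EXP$-complete. Hardness holds
already for $\AD_2$ with a single $\U$-variable.
\end{theorem}
\begin{proof}
For membership, replace each Skolem variable by one ordinary quantified variable
for each entry of its truth table, keeping the order of the prefix. Replace
$\forall\bar p\;\theta$ by the conjunction of its instances. The result is an
equivalent Horn QBF of exponential size, and Horn QBFs can be evaluated in
polynomial time \cite{KKF95}.

For hardness we use the following $\EXP$-complete problem \cite{DEGV01}: given a
Datalog program over the domain $\{0,1\}$, with constants $0,1$ and a nullary
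predicate $G$, decide whether $G$ is derivable. We construct a formula that is
true iff $G$ is not derivable. This suffices, as $\EXP$ is closed under
complement.

The propositions $\bar p$ are the variables $\bar z$ of the program together with
a fresh tuple $\bar x_P$ for each predicate $P$, of length equal to the arity of
$P$. We may assume that $\bar p$ is nonempty. Take $g$ and $\mathrm{Neg}$ for
$\bar s=\bar p$, and write $n_p$ for the variable that belongs to $p$. The
remaining Skolem variables are existential:
\begin{itemize}
\item $q_P$ with dependency set $\bar x_P$, for each predicate $P$;
\item $q_\alpha$ with dependency set $\bar z$, for each atom $\alpha$ in the body
of a rule;
\item $e_{x,z}$ with dependency set $\{x,z\}$, for each $x$ in some $\bar x_P$ and
each $z$ in $\bar z$.
\end{itemize}
Let $[x=1]$, $[x=0]$ and $[x=z]$ denote $x$, $n_x$ and $e_{x,z}$, respectively,
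and extend this notation to tuples by conjunction. The matrix consists of
$\mathrm{Neg}$ and the clauses
\begin{align*}
&x\wedge z\to e_{x,z},\qquad n_x\wedge n_z\to e_{x,z},\\
&q_P\wedge[\bar x_P=\bar t\,]\to q_\alpha
 &&\text{for each body atom }\alpha=P(\bar t),\\
&q_{\alpha_1}\wedge\dots\wedge q_{\alpha_l}\wedge[\bar x_P=\bar t\,]\to q_P
 &&\text{for each rule }P(\bar t)\leftarrow\alpha_1,\dots,\alpha_l\ (l\ge0),\\
&q_G\wedge\textstyle\bigwedge\bar p\to g.
\end{align*}

Suppose that $G$ is not derivable. If $f_g(\bar1)=1$, Eve wins by setting all her
variables to $1$. Otherwise she plays $n_p=\neg p$ and
$e_{x,z}=(x\leftrightarrow z)$, and she interprets $q_P$ and $q_\alpha$ by the
least model of the program. Then $\mathrm{Neg}$ holds by (N1), the last clause
holds because $q_G=0$, and the other clauses hold by construction.

Suppose that $G$ is derivable. Adam plays $f_g=\neg\bigwedge\bar p$. Assume that
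Eve has a winning answer. By (N2) and the clauses for $e_{x,z}$, each test
$[\bar x_P=\bar t\,]$ is true whenever $\bar x_P$ and $\bar t$ have the same value.
We show by induction on derivations that $f_{q_P}(\bar c)=1$ for every derivable
atom $P(\bar c)$. Let the last rule be applied with $\bar z=\bar d$. For each of
its body atoms $\alpha=P'(\bar t')$, set $\bar z=\bar d$ and give $\bar x_{P'}$ the
value of $\bar t'$. The induction hypothesis yields $f_{q_\alpha}(\bar d)=1$. The
clause for the rule, at $\bar z=\bar d$ and $\bar x_P=\bar c$, then yields
$f_{q_P}(\bar c)=1$. In particular $q_G=1$. So the last clause fails at
$\bar p=\bar1$, a contradiction.
\end{proof}

With one non-Horn clause, the same device negates Skolem variables as well.

\begin{theorem}\label{thm:one}
Restrict the matrices to conjunctions of a Horn formula and a single clause
$e\vee e'$. Then $\TRUE(\AD)$ is still $\AEXP$-complete, and $\TRUE(\AD_k)$ is
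still $\Lev_k$-complete for every $k\ge2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:source} it suffices to transform a given $\Phi\in\AD_k$,
$k\ge2$, in polynomial time and without adding blocks. Using auxiliary variables,
assume that its matrix $\theta$ is a CNF. Let $\bar p$ be its propositions, and
let $z_1,\dots,z_r$ list all its variables, including $\bar p$.

Add fresh propositions $s_1,\dots,s_r$. Put the variable $g$ of $\mathrm{Neg}$
into block $k-1$. Put $n_1,\dots,n_r$ and new variables $z'_1,\dots,z'_r,e,e'$
into block $k$, with $C(z'_j)=\bar p$ and $C(e)=C(e')=\bar p\cup\bar s$. The new
matrix consists of $\mathrm{Neg}$, the clauses
\begin{equation}\label{eq:one1}
e\vee e',\qquad s_j\wedge e\to z_j,\qquad
e'\wedge\bigwedge_{i\ne j}n_i\to z'_j\qquad(1\le j\le r),
\end{equation}
and, for each clause $\bigvee_{j\in I}z_j\vee\bigvee_{j\in J}\neg z_j$ of
$\theta$, the clause
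\begin{equation}\label{eq:one2}
\bigwedge_{j\in I}z'_j\wedge\bigwedge_{j\in J}z_j\wedge\bigwedge_{j=1}^r s_j\to g.
\end{equation}

Let $\Phi$ be true. Eve follows her winning strategy on the old variables. If
$f_g(\bar1)=1$, she wins by setting $e$ to $0$ and all her other new variables to
$1$. Otherwise she plays
\[
n_j=\neg s_j,\qquad z'_j=\neg z_j,\qquad
e=\bigwedge_j(s_j\to z_j),\qquad e'=\neg e.
\]
This is legal, because all old variables are by now known functions of $\bar p$.
By (N1), $\mathrm{Neg}$ holds. If $e'=1$ and $s_i=0$ for all $i\ne j$, then
$z_j=0$. Hence \eqref{eq:one1} holds. The premise of \eqref{eq:one2} is false,
since $\theta$ holds.

Let $\Phi$ be false. Adam follows his winning strategy on the old variables and
plays $f_g=\neg\bigwedge\bar s$. At the end of the play, fix a value of $\bar p$
that falsifies a clause of $\theta$, with index sets $I$ and $J$. Assume that Eve
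has won. For $j\in I$, set $s_j=1$ and all other $s_i=0$. Since $z_j=0$, the
clauses \eqref{eq:one1} and (N2) give $e=0$, $e'=1$ and $z'_j=1$. The variables
$z_j$ and $z'_j$ do not depend on $\bar s$. So \eqref{eq:one2} fails at
$\bar s=\bar1$, a contradiction.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of Boolean relations.
\begin{enumerate}[(i)]
\item If $\Gamma$ is elementary or affine, then $\TRUE(\AD(\Gamma))\in\PT$.
\item If $\Gamma$ is properly Horn, then $\TRUE(\AD(\Gamma))$ is $\EXP$-complete,
and so is $\TRUE(\AD_k(\Gamma))$ for every $k\ge2$. For $k=1$ the problem is
in $\PT$.
\item If $\Gamma$ is non-Schaefer, then $\TRUE(\AD(\Gamma))$ is $\AEXP$-complete,
and $\TRUE(\AD_k(\Gamma))$ is $\Lev_k$-complete for every $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lem:easy}. The completeness claims in (ii) follow from
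Theorem~\ref{thm:horn}, Lemma~\ref{lem:transfer}(ii) and complementation. The
case $k=1$ is the theorem of Bubeck and Kleine B\"uning that Horn DQBF is in
$\PT$ \cite{BK06}. Part (iii) follows from Proposition~\ref{prop:source} and
Lemma~\ref{lem:transfer}(iii).
\end{proof}

\section{Dual formulae and second-order Horn logic}\label{sec:dual}

\subsection{Dual formulae with Horn matrices}

A dual formula is witnessed by a single assignment, which reads each function at
just one point. So $\mathrm{Neg}$ is of no use here, and we take a separate
function for each negation. We would like to offer Eve several alternatives, all
but one of which punish Adam for choosing these functions badly. A Horn formula
cannot express their disjunction, because its models are closed under
\emph{meets}, that is, coordinatewise conjunctions. With auxiliary variables it
can express the closure of the disjunction under meets, known as the Horn
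envelope (see \cite{EIM01}). The main task is to design alternatives whose meets
do not help Eve.

\begin{lemma}\label{lem:meet}
Given Horn formulae $H_1(\bar z),\dots,H_r(\bar z)$, one can construct in
polynomial time a Horn formula $H(\bar z,\bar y)$ with the following property. An
assignment $s$ satisfies $\exists\bar y\,H$ iff $s=\bigwedge_{i\in J}s_i$ for some
nonempty $J\subseteq\{1,\dots,r\}$ and some models $s_i$ of $H_i$.
\end{lemma}
\begin{proof}
For each $i$ take a copy $\bar z^i$ of $\bar z$ and a variable $d_i$. Let $H$
contain the clauses of $H_i(\bar z^i)$, with $d_i$ added as the head of each
headless clause. Add $\neg d_1\vee\dots\vee\neg d_r$ and, for every $z$ in
$\bar z$, the clauses $d_i\to z^i$ and the Horn clauses expressing
$z\leftrightarrow\bigwedge_i z^i$. If $d_i=0$, then $\bar z^i$ ranges over the
models of $H_i$. If $d_i=1$, then $\bar z^i=\bar1$, which satisfies the modified
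clauses and does not affect the meet. So $J=\{i:d_i=0\}$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:dualhorn}
Every formula in $\AD^*_k$ can be translated in polynomial time, uniformly in
$k\ge1$, into a formula in $\AD_k^*$ with a Horn matrix and the same truth value.
Consequently, Proposition~\ref{prop:source} holds when the matrices are
restricted to negations of Horn formulae.
\end{theorem}

For $k\ge2$ the resulting lower bounds are essentially contained in
\cite[Theorem~26]{HKLV21}. The new case is $k=1$, where Eve chooses no functions
at all.

\begin{proof}
Let $\Phi$ be given. Using auxiliary variables, assume that its propositions are
$x_1,\dots,x_n$ with $n\ge1$ and that its matrix is $\eta\wedge\varphi$. Here
$\eta$ is a conjunction of equivalences $x_j\leftrightarrow q$ between
propositions and Skolem variables, and $\varphi$ is a CNF in the propositions
alone.

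\emph{Construction.} Add propositions $t,u_0,\dots,u_{n+1}$, and add $t$ to every
old dependency set. Add $\U$-variables $v_0,\dots,v_{n+1}$ to the last block, with
\[
C(v_j)=\{t,u_j\}\quad(0\le j\le n),\qquad C(v_{n+1})=\{u_{n+1}\}.
\]
Note that $v_{n+1}$ does not depend on $t$. Let $E$ and $A$ be the sets of old
existential and old $\U$-variables, respectively. Obtain $\varphi'$ from
$\varphi$ by replacing each positive literal $x_j$ by $\neg v_j$, so that
$\varphi'$ has only negative literals. Consider the following Horn formulae, where
$1\le j\le n+1$:
\begin{align*}
B&:=t\wedge\bigwedge_{i=1}^n x_i\wedge\bigwedge E
 \wedge\Bigl(u_0\leftrightarrow\bigwedge A\Bigr)
 \wedge\bigwedge_{i=0}^n\bigl(u_{i+1}\leftrightarrow(u_i\wedge v_i)\bigr)
 \wedge(u_{n+1}\to v_{n+1}),\\
R_j&:=\neg t\wedge u_{j-1}\wedge v_{j-1}\wedge u_j\wedge\neg v_j
 \wedge\bigwedge_{i\notin\{j-1,j\}}\neg u_i,\\
M&:=\neg t\wedge u_0\wedge\neg v_0\wedge u_{n+1}\wedge\neg v_{n+1}
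 \wedge\bigwedge_{i=1}^n(u_i\leftrightarrow x_i)\wedge\eta\wedge\varphi'.
\end{align*}
Apply Lemma~\ref{lem:meet} to $B,R_1,\dots,R_{n+1},M$, where $\bar z$ lists all
propositions and Skolem variables. Let $\Phi'$ be the dual formula with the
resulting matrix $H$, the variables $\bar y$ being added as auxiliary
propositions. Eve wins a play of $\Phi'$ iff some consistent assignment to
$\bar z$ is a meet as in the lemma.

\emph{If $\Phi$ is true, then so is $\Phi'$.} Each old function now has a half
$t=0$ and a half $t=1$. Eve follows her winning strategy on the halves $t=0$, and
plays the constant $1$ on her halves $t=1$. We show that after the play one of
$B,R_j,M$ has a consistent model.

Set $t=x_1=\dots=x_n=1$. This determines the old Skolem variables and makes those
in $E$ true. Then determine $u_0,v_0,u_1,v_1,\dots,u_{n+1},v_{n+1}$ in this order,
using the equivalences in $B$ and the chosen functions. This consistent
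assignment satisfies $B$ unless $u_{n+1}=1$ and $v_{n+1}=0$. So we may assume that
$f_{v_{n+1}}(1)=0$.

Let $\gamma_j$ be the value of $v_j$ at $t=0$, $u_j=1$. We have $\gamma_{n+1}=0$.
If $\gamma_{j-1}=1$ and $\gamma_j=0$ for some $j$, then $R_j$ has a consistent
model. So we may assume that all $\gamma_j$ are $0$.

Set $t=0$. As Eve has followed a winning strategy, some value of $\bar x$
satisfies $\eta\wedge\varphi$. Set $u_0=u_{n+1}=1$ and $u_i=x_i$ for
$1\le i\le n$. Then $v_0=v_{n+1}=0$, and $v_i=0$ whenever $x_i=1$. Hence
$\varphi'$ holds, and so does $M$.

\emph{If $\Phi$ is false, then so is $\Phi'$.} Adam follows his winning strategy
on the halves $t=0$, and plays the constant $1$ on his halves $t=1$. For the new
variables he plays
\[
v_j=t\vee\neg u_j\quad(0\le j\le n),\qquad v_{n+1}=\neg u_{n+1}.
\]
Suppose that a consistent assignment $s$ is a meet of models, one for each member
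of a nonempty set $J\subseteq\{B,R_1,\dots,R_{n+1},M\}$. A variable that is true
in $s$ is true in all these models.

Suppose first that $J=\{B\}$. Then $s\models B$ and $s(t)=1$. By consistency,
$v_0,\dots,v_n$ and all variables in $A$ are true. Now $B$ gives
$s(u_{n+1})=s(v_{n+1})=1$, contrary to Adam's choice for $v_{n+1}$.

In all other cases $s(t)=0$, and therefore
\begin{equation}\label{eq:neg}
s(v_j)=\neg s(u_j)\qquad(0\le j\le n+1).
\end{equation}

Suppose that $M\in J$. Then $s(v_0)=s(v_{n+1})=0$, so $s(u_0)=s(u_{n+1})=1$. Since
$n\ge1$, every $R_j$ makes $u_0$ or $u_{n+1}$ false. Thus no $R_j$ is in $J$. The
only model of $B$ with $u_{n+1}=1$ is the all-ones assignment, which does not
affect a meet. Hence $s\models M$. By \eqref{eq:neg}, $s(\neg v_i)=s(x_i)$ for
$1\le i\le n$, so $s\models\eta\wedge\varphi$. This is impossible, as Adam has
followed a winning strategy on the halves $t=0$.

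Finally suppose that $M\notin J$, and let $j$ be largest with $R_j\in J$. Then
$s(v_j)=0$, so $s(u_j)=1$. Every $R_i$ with $i<j$ makes $u_j$ false, so
$J\subseteq\{B,R_j\}$. Both $R_j$ and $B\wedge u_j$ entail
$u_{j-1}\wedge v_{j-1}$. Hence $s(u_{j-1})=s(v_{j-1})=1$, which contradicts
\eqref{eq:neg}.

The last statement of the theorem follows by passing from an $\AD$ to the dual
formula with the opposite truth value, translating, and passing back.
\end{proof}

We recall the fragments of second-order Boolean logic from \cite{HKLV21}. A
$\Pi_1$-sentence has the form $\forall\bar f\,\exists\bar x\;\theta$, and a
$\Pi_2$-sentence has the form
$\forall\bar f\,\exists\bar g\,\forall\bar x\;\theta$. Here $\bar f,\bar g$ are
Boolean function variables of any arities, including $0$, the $\bar x$ are
propositions, and $\theta$ is quantifier-free. The superscript $\mathsf u$ means
that each function always occurs with the same arguments, $\mathsf s$ that all
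arguments are propositions, and $\mathsf h$ that $\theta$ is Horn. The next result
fills in the three open entries of \cite[Table~1]{HKLV21}.

\begin{corollary}\label{cor:open}
The truth problems of $\Pi_1^{\mathsf{ush}}$, $\Pi_1^{\mathsf{uh}}$ and
$\Pi_2^{\mathsf{ush}}$ are $\coNEXP$-complete.
\end{corollary}
\begin{proof}
Replacing each Skolem variable by its function term turns a Horn formula in
$\AD_1^*$ into a $\Pi_1^{\mathsf{ush}}$-sentence. Such a sentence is also in
$\Pi_1^{\mathsf{uh}}$. It is in $\Pi_2^{\mathsf{ush}}$ as well, if its existential
propositions are read as nullary functions. So hardness follows from
Theorem~\ref{thm:dualhorn}. For membership, truth is in $\coNEXP$ for all
$\Pi_1$-sentences and for all $\Pi_2^{\mathsf{sh}}$-sentences
\cite[Theorems~9 and~20]{HKLV21}.
\end{proof}

\subsection{Dual formulae with one block}

Affine matrices also behave differently in the dual setting.

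\begin{lemma}\label{lem:affine}
$\TRUE(\AD_1^*)$ restricted to affine matrices is $\coNP$-complete. Hardness holds
for homogeneous systems.
\end{lemma}
\begin{proof}
Consider $\U q_1\cdots\U q_m\,\exists\bar p\;\theta$. We may assume that $\theta$
is solvable. Let $V=\prod_i(\F^{C(q_i)}\times\F)$, with separate coordinates
$(\bar x_i,y_i)$ for each $i$. Let $R\subseteq V$ be the affine subspace of all
tuples $(s|_{C(q_i)},s(q_i))_i$ with $s\models\theta$. Eve wins iff $R$ intersects
the product of the graphs of Adam's functions. Call a linear form
\[
w=\sum_i\bigl(\ell_i(\bar x_i)+\lambda_iy_i\bigr)
\]
on $V$ \emph{admissible} if $\ell_i=0$ whenever $\lambda_i=0$. We claim that the
formula is false iff some nonzero admissible form is constant on $R$. Such a form
can be guessed and checked in polynomial time, so the claim gives membership.

Let $w$ be such a form, with value $c$ on $R$. Then $\lambda_j=1$ for some $j$.
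Adam plays $f_{q_j}=\ell_j+c+1$ and $f_{q_i}=\ell_i$ for $i\ne j$. On the product
of the graphs, $w$ has the value $c+1$, so he wins.

Suppose that there is no such form. Let $W$ be the space of linear forms that are
constant on $R$, and let $c_w$ be the value of $w\in W$ on $R$. The indicator
function of $R$ is $|W|^{-1}\sum_{w\in W}(-1)^{w+c_w}$. Given Adam's functions,
choose the $\bar x_i$ independently and uniformly, and put
$y_i=f_{q_i}(\bar x_i)$. Every nonzero $w\in W$ has an index $i$ with
$\lambda_i=0$ and $\ell_i\ne0$, so $(-1)^w$ has expectation $0$. Hence the random
point lies in $R$ with probability $|W|^{-1}>0$, and Eve wins. This proves the
claim.

For hardness we reduce $4$-colourability of a nonempty graph to falsity. Let $Z$
be the vector space over $\F$ with one coordinate $z_0$ and two coordinates
$z_{v,1},z_{v,2}$ for each vertex $v$. Let $(\alpha_i,\beta_i)$, $1\le i\le m$,
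list the following pairs of linear forms on $Z$:
\[
(z_{v,j},\,z_0)\ \text{ for all }v\text{ and }j,\qquad
(z_0+z_{u,1}+z_{v,1},\ z_{u,2}+z_{v,2})\ \text{ for all edges }uv.
\]
Call $z\in Z$ \emph{good} if $z\neq0$ and, for all $i$, $\alpha_i(z)=1$ implies
$\beta_i(z)=1$. For $z\ne0$ the pairs of the first kind say that $z_0=1$. The
others then say that $v\mapsto(z_{v,1},z_{v,2})$ is a proper colouring. So a good
$z$ exists iff the graph is $4$-colourable.

Take propositions $x_i$ and $\U$-variables $q_i$ with $C(q_i)=\{x_i\}$. Put
$w_z=\sum_i(\alpha_i(z)x_i+\beta_i(z)q_i)$, and let $\theta$ consist of the
equations $w_z=0$ for $z$ in a basis of $Z$. The forms that are constant on its
solution space are exactly the $w_z$ with $z\in Z$. The map $z\mapsto w_z$ is
injective, because every coordinate of $Z$ occurs among the $\alpha_i$ and
$\beta_i$. Thus $w_z$ is nonzero and admissible iff $z$ is good, and the claim
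completes the proof.
\end{proof}

\begin{theorem}\label{thm:dual}
Let $\Gamma$ be a finite set of Boolean relations. Then $\TRUE(\AD_1^*(\Gamma))$
is in $\PT$ if $\Gamma$ is elementary, $\coNP$-complete if $\Gamma$ is properly
affine, and $\coNEXP$-complete otherwise.
\end{theorem}
\begin{proof}
The completeness claims follow from Lemma~\ref{lem:transfer} together with
Lemma~\ref{lem:affine}, Theorem~\ref{thm:dualhorn} and
Proposition~\ref{prop:source}.

Let $\Gamma$ be elementary. We adapt the cycle condition used for Krom formulae in
\cite[Section~3]{HKLV21}. Draw an edge $q\to q'$ between Skolem variables,
possibly equal, if some $p\in C(q')$ is $\theta$-equivalent to $q$ or $\neg q$. We
claim that the formula is true iff every assignment to the Skolem variables
extends to a model of $\theta$ and this graph is acyclic. As in
Lemma~\ref{lem:easy}, both conditions can be tested in polynomial time.

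If the first condition fails, Adam wins with constant functions. Let
$q_1\to\dots\to q_r\to q_1$ be a simple cycle. By choosing projections and negated
projections, Adam ensures that every consistent model of $\theta$ satisfies
$q_{i+1}=q_i$ for $i<r$ and $q_1=\neg q_r$. So there is no such model. If both
conditions hold, apply Lemma~\ref{lem:subst} with $A$ the set of Skolem variables.
Every argument of a Skolem variable $q'$ becomes a constant or a literal of a
predecessor of $q'$. Evaluating Adam's functions in a topological order therefore
gives a consistent model of $\theta$.
\end{proof}

\section{Summary}

Figure~\ref{fig:summary} collects the two classifications. The completeness
theorem of \cite{HKLV16} holds for every non-Schaefer language, while all other
languages lie in $\EXP$ regardless of the number of blocks. From two blocks on, a
single binary clause separates the Horn case from the full complexity
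(Theorem~\ref{thm:one}). For dual formulae, Horn matrices alone attain the full
complexity (Theorem~\ref{thm:dualhorn}), and this completes the table of
\cite{HKLV21}. We have not classified the individual elementary and affine
languages for dual formulae with two or more blocks.

\begin{figure}[ht]
\centering
\small
\begin{tabular}{lllll}
\toprule
Language & $\AD_1$ & $\AD_k$, $k\ge2$ & $\AD$ & $\AD_1^*$\\
\midrule
elementary      & in $\PT$ & in $\PT$ & in $\PT$ & in $\PT$\\
properly affine & in $\PT$ & in $\PT$ & in $\PT$ & $\coNP$\\
properly Horn   & in $\PT$ \cite{BK06} & $\EXP$ & $\EXP$ & $\coNEXP$\\
non-Schaefer    & $\NEXP$ & $\Lev_k$ & $\AEXP$ & $\coNEXP$\\
\bottomrule
\end{tabular}
\caption{Complexity of truth over a finite Boolean constraint language. All
entries other than ``in $\PT$'' are completeness results.}\label{fig:summary}
\end{figure}

\end{document}
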